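# `ReplayMW`: Optimal Parallel Speedup with Sublinear Communication for Convex Learning over the $\ell_1$ Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning in high dimension is limited by the bits that machines exchange and by the steps that must run in sequence. For convex losses over the $\ell_1$ ball with $\ell_q$-bounded subgradients, Acharya, De Sa, Foster and Sridharan made the number of bits logarithmic in the dimension. Their machines work one after another, and they asked whether a parallel speedup is possible. We determine the best speedup, up to logarithmic factors, for every $q\in[2,\infty)$. If $m$ machines each evaluate $n$ subgradients, the minimax excess risk in high dimension is
$$\tilde\Theta\Big(\frac1{\sqrt{mn}}+n^{-\min\{1,\;1/2+2/q\}}\Big).$$
Hence $N$ examples can be spread over $N^{\min\{1/2,\,4/(q+4)\}}$ machines with linear speedup, and over no more. Our algorithm, `ReplayMW`, needs no smoothness. It sends $\tilde O(N^{q/2})$ bits, which is also optimal.

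## 1 Introduction

In distributed learning, $N=mn$ examples are divided among $m$ machines. The goal is to match the accuracy of one machine holding all the data, in a fraction of its time. Two challenges arise when the dimension $d$ is much larger than $N$.

The first is *communication*, since even one gradient is too long to send. The second is *nonsmoothness*. Averaging gradients over machines gives a linear speedup for smooth losses [7]. For Lipschitz losses on a high-dimensional Euclidean ball, however, polynomially many parallel queries are no better than one [15, 2].

Acharya et al. [1] overcame the first challenge for $\ell_1$-bounded models with $\ell_q$-bounded subgradients. Their algorithm attains the centralized rate with communication logarithmic in $d$. It passes one iterate from machine to machine, so its $N$ subgradient evaluations are sequential, and they left parallel speedup open. The known methods for the second challenge perturb every coordinate with noise of the same size [9, 2, 3]. Their number of rounds is polynomial in $d$, so they give no speedup in the regime of [1].

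We show that the two challenges can be met together. Our contributions are the following.

- We give an algorithm with excess risk $O(\sqrt{\log(dN)/N})$ whenever $n\ge\tilde\Omega(m^{\max\{1,q/4\}})$ (Theorem 1). It learns how much noise each coordinate needs, and charges the cost of this noise to the coordinate's multiplicative weight.
- We prove that no algorithm can use substantially more machines, even with unlimited communication and exact subgradients (Theorem 2). The optimal exponent changes at $q=4$.
- The same algorithm is therefore optimal in examples, rounds and bits, up to logarithmic factors (Corollaries 1 and 2). For $q=2$, each message has at most two nonzero entries.
- For $q=\infty$ and $d\le\epsilon^{-4}$, it reaches accuracy $\epsilon$ in $\tilde O(d^{1/4}/\epsilon)$ rounds. We show that parallelism stops helping at $d\approx\epsilon^{-4}$ (Corollary 3).

## 2 Related Work

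**Sublinear Communication:** Sparsified mirror descent [1] has risk $O(\sqrt{q/N})$ and uses $\tilde O(N^{q/2}+m^{2q-1})$ bits. A finite $q$ is needed, because for $q=\infty$ the optimal rate can require communication polynomial in $d$ [18, 1].

**Parallel Nonsmooth Optimization:** In Euclidean geometry, randomized smoothing takes $O(d^{1/4}/\epsilon)$ rounds [9]. Bubeck et al. [2] improved this to $\tilde O(d^{1/3}\epsilon^{-2/3})$, and Carmon et al. [3] did so with nearly optimal sample complexity. Lower bounds begin with Nemirovski [15]. The papers [8, 17] study $\ell_p$ geometries in which the domain and the Lipschitz condition use the same norm. The sequential complexity for two different norms was raised by Guzmán [10] and is treated, for exact subgradients, in [14].

**Techniques Used:** Reusing Gaussian queries through likelihood ratios comes from [2, 3]. Querying at the running average of an online learner comes from [16, 6]. Our weights are a variant of exponentiated gradient [13], with costs charged to individual experts as in [4]. The quadratic update factor and $\ell_2$ sampling appear in [5]. Splitting a gradient into heavy coordinates and a residual controlled by its moments is the basis of the compressors of [12, 11]; here the split occurs only in the analysis. Our lower bounds use the chain of [15] and a polyhedral analogue of the wall function of [2].

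Section 3 states the problem, Section 4 describes the messages, and Section 5 presents the algorithm. Section 6 contains the results, whose proofs are in the appendix.

**Notation:** Let $q\in[2,\infty]$ and $1/p+1/q=1$. We write $N=mn$ and $\Lambda=\ln(3dN)$, and $B_1$ is the unit $\ell_1$ ball of $\mathbb R^d$. The product $x\odot y$ and the quotient $x/y$ are coordinatewise. For a vector $a\ge0$, let $\|x\|_a^2=\sum_ia_ix_i^2$. A tilde hides powers of $\Lambda$ and constants depending on $q$.

## 3 Problem Setting

Given a nonempty closed convex set $\mathcal W\subseteq B_1$, we want to solve
$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\mathbb E_{\zeta\sim\mathcal D}\,\ell(w,\zeta).$$
The excess risk of an output $\hat w\in\mathcal W$ is $\mathbb EF(\hat w)-\min_{\mathcal W}F$.

An algorithm runs for $n$ rounds. In each round, every machine picks a point $w\in\mathbb R^d$, obtains a subgradient $g(w,\zeta)$ on a fresh example, and broadcasts a message of prescribed length. The machines share random coins, and the output is a function of the messages and these coins. Thus $n$ counts the subgradient evaluations made in sequence. *Linear speedup* means excess risk $\tilde O(1/\sqrt{mn})$.

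## 4 Sampling as a Compression Operation

### 4.1 The Compressor

We need an estimate whose error is small in each coordinate. Its Euclidean error may be large.

> **Algorithm 1** `SAMPLE`: the message $\mathbf S(g)$ for $\|g\|_q\le1$, with threshold $\eta\in(0,1]$.
>
> 1. For each $i$ with $|g_i|>\eta$, let $c_i$ be the largest power of two with $c_i|g_i|\le1$.
> 2. Place half-open intervals of lengths $|g_i|/c_i$ consecutively on the real line. Draw $U$ uniformly from $[0,1)$.
> 3. If interval $i$ meets $U+\mathbb Z$, set $\mathbf S(g)_i=c_i\,\mathrm{sign}(g_i)$. Set all other entries to zero.

**Lemma 1.** *Let $\bar g_i=g_i\mathbf 1\{|g_i|>\eta\}$. Then $\mathbb E\,\mathbf S(g)=\bar g$, and $\mathbb E\,\mathbf S(g)_i^2\le1$ for all $i$. If $q<\infty$, then $\mathbf S(g)$ has at most $\lceil2\eta^{2-q}\rceil$ nonzero entries.*

*Proof.* Entry $i$ is kept with probability $|g_i|/c_i\le\min\{1,2g_i^2\}$. This gives the mean, and the second moment is $c_i|g_i|\le1$. The intervals have total length at most $2\sum_{|g_i|>\eta}g_i^2\le2\eta^{2-q}$. ∎

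### 4.2 Heavy Coordinates

Let $g^H_i=g_i\mathbf 1\{|g_i|>m^{-1/2}\}$, and define
$$h=\begin{cases}1,&2\le q\le4,\\ \min\{d,m^{q/2}\}^{1/2-2/q},&4<q<\infty,\\ \sqrt d,&q=\infty.\end{cases}$$

**Lemma 2.** *If $\|g\|_q\le1$, then $\|y\odot g^H\|_2\le h\|y\|_q$ for every $y\in\mathbb R^d$.*

*Proof.* Hölder's inequality gives $\|y\odot g^H\|_{q/2}\le\|y\|_q$. For $q\le4$, use $\|\cdot\|_2\le\|\cdot\|_{q/2}$. For $q>4$, use $\|\cdot\|_2\le k^{1/2-2/q}\|\cdot\|_{q/2}$ on $k$-sparse vectors. Here $k\le d$, and $k\le m^{q/2}$ if $q$ is finite. ∎

## 5 Algorithm for the Parallel Setting

`ReplayMW` simulates a sequential method with $N$ steps. That method keeps the sum $X$ of the points played by an online learner. At step counter $s$, it takes a subgradient at the perturbed average $(X+\sigma\odot\xi)/s$, where $\xi$ is standard Gaussian.

In one round, the machines make the next $m$ queries as if the learner stayed at its current point $z$. They then *replay* the messages in order. During the replay the learner plays $z+v_j$, where $v_j$ is a small correction based on the first $j-1$ messages. A likelihood ratio converts each answer into an estimate at the corrected query point. The corrections cancel the term of order $\eta m^2$ per round that otherwise prevents a speedup.

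The likelihood ratios are useful only if the corrections are small relative to $\sigma$. We cannot afford enough noise on all $d$ coordinates, and we do not know in advance which ones will move. So we raise $\sigma$ as the weights $a$ change, keeping $\|a/\sigma\|_q\le2\eta$, and deduct the cost from the weights of the coordinates that were raised. The total deduction from the logarithm of any one weight telescopes to $O(\Lambda)$.

> **Algorithm 2** `ReplayMW`$(m,n,q)$.
>
> Set $\eta=\sqrt{\Lambda/N}$ and $\nu=1/(3\sqrt\Lambda)$. Initialize $X=0$, $\sigma_i=1/(2\eta d)$ and $\pi_{i,b}=1/(2d)$ for $i\in[d]$, $b\in\{\pm1\}$.
>
> **For** $t=1,\dots,n$:
>
> 1. Set $s=(t-1)m+1$, $\;z_i=\pi_{i,1}-\pi_{i,-1}$ and $a_i=\pi_{i,1}+\pi_{i,-1}$.
> 2. **Raise the noise.** Compute
> $$\sigma^+=\arg\min_{y\in(0,\infty)^d}\Big\{2\eta\|y-\sigma\|_p-\sum_ia_i\ln y_i\Big\}.$$
> Set $\theta_i=1-\sigma_i/\sigma_i^+$, and then $\sigma\leftarrow\sigma^+$.
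> 3. **In parallel,** machine $j$ reads a fresh $\xi_j\sim\mathcal N(0,I_d)$ from the shared coins. It obtains a subgradient $g_j$ at $(X+jz+\sigma\odot\xi_j)/(s+j)$ and broadcasts $\mathbf S(g_j)$.
> 4. **Replay.** Let $K=\{v:\ |v_i|\le a_i\ \forall i,\ \|v/\sigma\|_2\le\nu/m\}$ and $v_1=0$. For $j=1,\dots,m$, set
> $$\delta_j=\frac{v_1+\dots+v_j}{\sigma},\qquad L_j=\min\Big\{3,\ e^{\langle\delta_j,\xi_j\rangle-\|\delta_j\|_2^2/2}\Big\},\qquad\hat g_j=L_j\,\mathbf S(g_j).$$
> Let $v_{j+1}$ be the projection of $v_j-2\eta\,a\odot\hat g_j$ onto $K$ in the norm $\|\cdot\|_{1/a}$.
> 5. **Update.** Set $X\leftarrow X+\sum_{j=1}^m(z+v_j)$ and $G=\sum_{j=1}^m\hat g_j$. Multiply each $\pi_{i,b}$ by
> $$\phi_{i,b}=1-\eta bG_i+\eta^2G_i^2-\theta_i/2,$$
> and normalize $\pi$ to sum to one.
>
> **Output** $\bar w=X/(N+1)$.

Every machine can carry out Steps 1, 2, 4 and 5 from the messages and the shared coins. The weights stay positive, because $1+x+x^2\ge3/4$ and $\theta_i<1$.

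To enforce the constraint, we run the algorithm on $\tilde F=\frac12(F+\mathrm{dist}_p(\cdot,\mathcal W))$, where $\mathrm{dist}_p$ is the $\ell_p$ distance. Each machine averages its subgradient with a subgradient of this known function. We return a point $\hat w\in\mathcal W$ nearest to $\bar w$ in $\ell_p$.

**Remark 1 (Local work).** Let $q<\infty$. Coordinates that have appeared in no message satisfy $X_i=z_i=v_{j,i}=0$. By symmetry, they share one weight and one noise level. Steps 1, 2, 4 and 5 therefore act on $O(N^{q/2})$ distinct coordinates, however large $d$ is. Within a round, only the parallel Step 3 touches all $d$ coordinates.

## 6 Convergence Analysis

### 6.1 Assumptions

**Assumption 1.** *$F$ is convex on $\mathbb R^d$. For every $w\in\mathbb R^d$, we have $\|g(w,\zeta)\|_q\le1$ and $\nabla F(w):=\mathbb E_\zeta\, g(w,\zeta)\in\partial F(w)$.*

This is the setting of [1] with both radii scaled to one. It implies that $F$ is $1$-Lipschitz in $\ell_p$, and hence in $\ell_1$.

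### 6.2 Convergence of `ReplayMW`

**Theorem 1.** *Suppose that Assumption 1 holds with $q\in[2,\infty]$, and that*
$$n\ge36\,\Lambda^{3/2}\,m\,h.\tag{1}$$
*Then `ReplayMW` satisfies*
$$\mathbb EF(\hat w)-\min_{\mathcal W}F\le150\sqrt{\Lambda/N}.$$
*If $q<\infty$, each message has $O(\Lambda(N/\Lambda)^{q/2-1})$ bits, and $mh\le m^{\max\{1,q/4\}}$ for every $d$.*

### 6.3 Lower Bounds and Optimality

**Theorem 2.** *Let $\mathcal W=B_1$ and $T=n+1$. For every algorithm and each case below, there is an instance satisfying Assumption 1 with at least the stated excess risk.*

1. ***Examples:*** *$1/(8\sqrt N)$, for every $d$.*
2. ***Rounds, sparse instance:*** *$1/(8T)$, if $d\ge648(N+1)T^5$.*
3. ***Rounds, dense instance:*** *$k^{-1/q}/(16\sqrt T)$, if $d\ge k:=\lceil512\,T^2\ln(16(N+1)T^2)\rceil$.*
4. ***Bits:*** *$\frac18(8B+8)^{-1/q}$, if the algorithm sends $B$ bits in total and $d\ge8B+8$.*

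*Parts 1–3 allow unlimited communication. Parts 2–4 hold even if each query returns the exact value and an exact subgradient of $F$.*

**Corollary 1 (Optimal speedup).** *Fix $q\in[2,\infty)$ and let $d\ge648(N+1)(n+1)^5$. The minimax excess risk over $B_1$ is*
$$\tilde\Theta\Big(\frac1{\sqrt{mn}}+n^{-\min\{1,\;1/2+2/q\}}\Big).$$
*Up to logarithmic factors, linear speedup is possible exactly when $m\le N^{\min\{1/2,\,4/(q+4)\}}$.*

**Corollary 2 (Total communication cost).** *Fix $q<\infty$ and assume (1). `ReplayMW` reaches accuracy $\epsilon=150\sqrt{\Lambda/N}$ with $O_q(\Lambda^2\epsilon^{-q})$ bits in total. For small $\epsilon$ and $d\ge\epsilon^{-q}$, every algorithm needs $\Omega_q(\epsilon^{-q})$ bits.*

If a server has to forward each broadcast, the cost grows by a factor $m$ and remains polylogarithmic in $d$.

**Corollary 3 (The case $q=\infty$).** *If $d\le\epsilon^{-4}$, accuracy $\epsilon$ is attained with $\tilde O(d^{1/4}/\epsilon)$ rounds and $\tilde O(\epsilon^{-2})$ examples. For small $\epsilon$ and $d\ge C\epsilon^{-4}\ln(N/\epsilon)$, where $C$ is an absolute constant, every algorithm with $N$ queries needs $\Omega(\epsilon^{-2})$ rounds.*

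**Table 1.** Cost of accuracy $\epsilon$ for fixed $q<\infty$, ignoring logarithmic factors. The lower bounds hold when $d$ is at least a polynomial in $N$ and $1/\epsilon$.

| Reference | Examples | Sequential evaluations | Bits |
|---|---|---|---|
| Acharya et al. [1] | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-q}+m^{2q-1}$ |
| Duchi et al. [9], $q=2$ | $\epsilon^{-2}+d^{1/4}\epsilon^{-1}$ | $d^{1/4}\epsilon^{-1}$ | at least $d$ |
| Carmon et al. [3], $q=2$ | $\epsilon^{-2}+d^{1/3}\epsilon^{-2/3}$ | $d^{1/3}\epsilon^{-2/3}$ | at least $d$ |
| **Theorem 1** | $\epsilon^{-2}$ | $\epsilon^{-1}+\epsilon^{-2q/(q+4)}$ | $\epsilon^{-q}$ |
| **Theorem 2 (lower bounds)** | $\epsilon^{-2}$ | $\epsilon^{-1}+\epsilon^{-2q/(q+4)}$ | $\epsilon^{-q}$ |

### 6.4 Comparison with Prior Methods

**Comparison with [1].** For $q\le4$, we reduce the number of sequential evaluations from $N$ to $\tilde O(\sqrt N)$. The saving is polynomial for every finite $q$. In exchange, our risk has a factor $\sqrt\Lambda$ where theirs has $\sqrt q$, we use shared coins, and each machine speaks in every round.

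**Comparison with [9, 2, 3].** For finite $q$, our number of rounds has no polynomial dependence on $d$. For $q=\infty$, the Euclidean Lipschitz constant can be $\sqrt d$, so [2, 3] give $\tilde O((d/\epsilon)^{2/3})$ rounds. At $d=\epsilon^{-2}$, these methods, mirror descent and cutting planes all give $\tilde O(\epsilon^{-2})$ rounds. Corollary 3 gives $\tilde O(\epsilon^{-3/2})$.

**Comparison with [10, 14].** With exact subgradients, the sequential rate in our geometry is $\tilde O(\epsilon^{-2q/(q+2)})$ queries. At $q=2$, we attain this number of rounds from noisy subgradients, with only $\tilde O(1/\epsilon)$ examples per round. For every $q>2$, we use polynomially fewer rounds.

**Comparison with [8].** For the $\ell_1$ ball with $q=\infty$, that paper proves a lower bound of order $\epsilon^{-2/3}$ rounds for arbitrary local oracles. For first-order oracles, Theorem 2 gives the order $\epsilon^{-2}$, which mirror descent matches up to $\log d$.

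## 7 Conclusion

Over the $\ell_1$ ball, sublinear communication is compatible with the largest parallel speedup that any first-order algorithm can achieve in high dimension. Up to logarithms, this speedup is $\sqrt N$ for $2\le q\le4$ and $N^{4/(q+4)}$ for larger $q$. The exact logarithmic factors remain open. Our round lower bounds concern general convex losses accessed through an oracle, so losses with known structure may allow more.

## References

[1] J. Acharya, C. De Sa, D. J. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.

[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[3] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[4] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

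[5] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.

[6] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[7] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

[8] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.

[9] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optimization, 2012.

[10] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.

[11] F. Haddadpour, B. Karimi, P. Li, X. Li. FedSKETCH: Communication-efficient and private federated learning via sketching. arXiv:2008.04975, 2020.

[12] S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.

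[13] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.

[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[16] Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. JOTA, 2015.

[17] Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

[18] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

# Appendix

**Notation.** We order the steps $(t,j)$ lexicographically. At each step we reveal $\xi_j$, then the example, then the coin of `SAMPLE`. The symbol $\mathbb E_j$ denotes expectation given all earlier steps. The quantities $X,z,a,\sigma,v_j,\delta_j$ used at step $(t,j)$ are determined by earlier steps.

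We omit the round index where possible. In each round, let $\Delta=\|\sigma^+-\sigma\|_p$ be the size of the increase in Step 2, and put
$$M=\sum_{j=1}^mL_jg_j^H,\qquad D=G-M.$$
Appendix A assumes (1). Since $\Lambda\ge1$ and $h\ge1$, this implies
$$6\eta m\le1,\qquad12\eta^2mh\le\nu/m,\qquad 1/N\le\eta\le m^{-1/2}.\tag{2}$$

## A Results for the Upper Bound

We first describe the noise update.

**Lemma 3.** *Step 2 has a unique minimizer. It satisfies $\sigma^+\ge\sigma$,*
$$\|a/\sigma^+\|_q\le2\eta,\qquad\text{and}\qquad\sum_ia_i\theta_i=2\eta\Delta.$$
*Moreover, $\sum_t\ln(1-\theta_i)\ge-\Lambda$ for every $i$.*

*Proof.* The objective is strictly convex. It tends to infinity at the boundary of the orthant and at infinity, so a unique minimizer exists. Raising a coordinate $y_i<\sigma_i$ to $\sigma_i$ decreases the objective, so $\sigma^+\ge\sigma$.

By optimality, $a/\sigma^+$ is a subgradient of $2\eta\|\cdot\|_p$ at $\sigma^+-\sigma$. Hence its dual norm is at most $2\eta$, and $\langle a/\sigma^+,\sigma^+-\sigma\rangle=2\eta\Delta$. These are the two displayed claims.

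Since $\sum_ia_i=1$, we get $\Delta\le1/(2\eta)$. Each $\sigma_i$ starts at $1/(2\eta d)$, so over $n$ rounds it grows by a factor of at most $1+nd\le e^\Lambda$. The product $\prod_t(1-\theta_i)$ is the reciprocal of this factor. ∎

Next, for $s\ge1$ and $\xi\sim\mathcal N(0,I_d)$, define the deterministic functions
$$\Psi_s(X,\sigma)=s\,\mathbb E_\xi F\Big(\frac{X+\sigma\odot\xi}s\Big),\qquad\mu_s(X,\sigma)=\mathbb E_\xi\nabla F\Big(\frac{X+\sigma\odot\xi}s\Big).$$

**Lemma 4.** *For all $X,y,u,\sigma,\sigma'\in\mathbb R^d$,*
$$\Psi_{s+1}(X+y,\sigma)-\Psi_s(X,\sigma)-F(u)\le\langle\mu_{s+1}(X+y,\sigma),\,y-u\rangle,$$
$$\Psi_s(X,\sigma')-\Psi_s(X,\sigma)\le\|\sigma'-\sigma\|_p.$$

*Proof.* Fix $\xi$. Let $w=(X+\sigma\odot\xi)/s$ and $w'=(X+y+\sigma\odot\xi)/(s+1)$. Convexity at $w'$ gives
$$s\big(F(w')-F(w)\big)+F(w')-F(u)\le\langle\nabla F(w'),(s+1)w'-sw-u\rangle=\langle\nabla F(w'),y-u\rangle.$$
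Averaging over $\xi$ proves the first claim.

By Lipschitz continuity, the left side of the second claim is at most $\mathbb E\|(\sigma'-\sigma)\odot\xi\|_p$. This is at most $\|\sigma'-\sigma\|_p$ by Jensen's inequality, since $\mathbb E|\xi_1|^p\le1$ for $p\le2$. ∎

The next lemma shows that the replay estimates the subgradient at the corrected point.

**Lemma 5.** *Let $X$ be the sum at the start of a round, and put $\mu^{(j)}=\mu_{s+j}\big(X+\sum_{l\le j}(z+v_l),\sigma\big)$. Then*
$$\|\mathbb E_j\hat g_j-\mu^{(j)}\|_\infty\le2\eta.$$
*Given the earlier rounds, $\mathbb E\,\hat g_{j,i}^2\le9$ and $\mathbb ED_i^2\le36m$ for all $i,j$.*

*Proof.* Let $L=\exp(\langle\delta_j,\xi_j\rangle-\|\delta_j\|_2^2/2)$. This is the density of $\mathcal N(\delta_j,I)$ relative to $\mathcal N(0,I)$. As $\sigma\odot\delta_j=\sum_{l\le j}v_l$, we have $\mathbb E_j[Lg_j]=\mu^{(j)}$.

Every $v_l$ lies in $K$, so $\|\delta_j\|_2\le\nu\le1/3$. In particular, $\ln3-\|\delta_j\|_2^2/2>1$. The same change of measure gives
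$$\mathbb E_j[L-L_j]\le\mathbb E_j[L\,\mathbf 1\{L>3\}]=\Pr_\xi\big(\langle\delta_j,\xi\rangle+\|\delta_j\|_2^2/2>\ln3\big)\le e^{-1/(2\nu^2)}\le\frac1N\le\eta.$$
By Lemma 1, $\mathbb E_j\hat g_j=\mathbb E_j[L_j\bar g_j]$. The first claim now follows from $\|\bar g_j-g_j\|_\infty\le\eta$, $\mathbb E_jL_j\le1$ and $\|g_j\|_\infty\le1$.

The bound $\mathbb E\,\hat g_{j,i}^2\le9$ follows from Lemma 1 and $L_j\le3$. Finally,
$$D_i=\sum_jL_j\big(\mathbf S(g_j)_i-\bar g_{j,i}\big)+\sum_jL_j\big(\bar g_{j,i}-g^H_{j,i}\big).$$
The first sum consists of martingale differences and has second moment at most $9m$. The second is at most $3\sqrt m$ in absolute value, because $|\bar g_{j,i}-g^H_{j,i}|\le m^{-1/2}$. Hence $\mathbb ED_i^2\le36m$. ∎

The last two lemmas hold for every outcome of the randomness. The term $\eta\|G\|_a^2$ gained in the first is the term lost in the second.

**Lemma 6 (Corrections).** *In every round,*
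$$\sum_j\langle\hat g_j,v_j\rangle\le-\eta\|G\|_a^2+\eta\|D\|_a^2+\eta\sum_j\|\hat g_j\|_a^2.$$

*Proof.* Let $v^*=-2\eta\,a\odot M$. Since $\|M\|_\infty\le3m$, (2) gives $|v_i^*|\le a_i$. Lemmas 2 and 3 and (2) give
$$\|v^*/\sigma\|_2\le2\eta\sum_jL_j\|(a/\sigma)\odot g_j^H\|_2\le2\eta\cdot3m\cdot2\eta h\le\nu/m.$$
Thus $v^*\in K$. Projection onto $K$ does not increase the distance to $v^*$, so
$$\|v_{j+1}-v^*\|_{1/a}^2\le\|v_j-v^*\|_{1/a}^2-4\eta\langle\hat g_j,v_j-v^*\rangle+4\eta^2\|\hat g_j\|_a^2.$$
Summing over $j$ and using $v_1=0$, we obtain
$$\sum_j\langle\hat g_j,v_j\rangle\le\langle G,v^*\rangle+\frac{\|v^*\|_{1/a}^2}{4\eta}+\eta\sum_j\|\hat g_j\|_a^2.$$
The first two terms on the right add up to $\eta\sum_ia_i(M_i^2-2G_iM_i)=\eta\|D\|_a^2-\eta\|G\|_a^2$. ∎

**Lemma 7 (Weights).** *For each $u\in B_1$ there is a probability vector $\lambda$ on $[d]$, depending only on $u$, such that*
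$$\sum_t\Big(\langle G,z-u\rangle+\Delta\Big)\le\frac{2\Lambda}\eta+\eta\sum_t\Big(\|G\|_a^2+\tfrac12\|D\|_\lambda^2\Big).$$

*Proof.* By Lemma 3, the normalizing constant in Step 5 is
$$Z=\sum_{i,b}\pi_{i,b}\phi_{i,b}=1-\eta\langle G,z\rangle+\eta^2\|G\|_a^2-\eta\Delta.$$

Fix $(i,b)$ and put $x=-\eta bG_i$. Since $1+x+x^2\ge1/2$ and $\theta_i\ge0$, we have $\phi_{i,b}\ge(1+x+x^2)(1-\theta_i)$. Also $\ln(1+x+x^2)\ge\min\{x,1\}=x-(x-1)_+$ for every real $x$. By (2), $\eta|M_i|\le1/2$, and so
$$(x-1)_+\le(\eta|D_i|-\tfrac12)_+\le\tfrac12\eta^2D_i^2.$$
Together these give
$$\ln\phi_{i,b}\ge-\eta bG_i-\tfrac12\eta^2D_i^2+\ln(1-\theta_i).$$

The final weight of $(i,b)$ is at most one. Therefore
$$\sum_t\ln\phi_{i,b}\le\ln(2d)+\sum_t\ln Z\le\Lambda+\sum_t(Z-1).$$
Substitute the formula for $Z$ and the bound on $\ln\phi_{i,b}$, and apply the last claim of Lemma 3. After division by $\eta$, this gives
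$$\sum_t\big(\langle G,z-be_i\rangle+\Delta\big)\le\frac{2\Lambda}\eta+\eta\sum_t\big(\|G\|_a^2+\tfrac12D_i^2\big).$$
To finish, write $u$ as a convex combination of the vectors $be_i$ and average these inequalities. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

We first bound $\mathbb EF(\bar w)-F(u)$ for a fixed $u\in B_1$, when Algorithm 2 runs on any $F$ satisfying Assumption 1.

By Lemma 4 and Lipschitz continuity, the initial potential satisfies
$$\Psi_1(0,\sigma)\le F(0)+\frac1{2\eta}\le F(u)+1+\frac1{2\eta}.$$
By Jensen's inequality, the final potential is at least $(N+1)F(\bar w)$. Apply Lemma 4 to each of the $n$ noise increases and each of the $N$ steps, and add the results:
$$(N+1)\big(F(\bar w)-F(u)\big)\le1+\frac1{2\eta}+\sum_t\Big(\Delta+\sum_j\langle\mu^{(j)},z+v_j-u\rangle\Big).$$

The vector $z+v_j-u$ is determined before step $(t,j)$ and has $\ell_1$ norm at most $3$. By Lemma 5, replacing every $\mu^{(j)}$ by $\hat g_j$ changes the expectation of the right side by at most $6\eta N$.

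Adding Lemmas 6 and 7 gives
$$\sum_t\Big(\Delta+\sum_j\langle\hat g_j,z+v_j-u\rangle\Big)\le\frac{2\Lambda}\eta+\eta\sum_t\Big(\|D\|_a^2+\tfrac12\|D\|_\lambda^2+\sum_j\|\hat g_j\|_a^2\Big).$$
Both $a$ and $\lambda$ are probability vectors determined before the round begins. By Lemma 5, each summand on the right has expectation at most $36m+18m+9m=63m$. Therefore
$$(N+1)\,\mathbb E[F(\bar w)-F(u)]\le1+\frac1{2\eta}+\frac{2\Lambda}\eta+69\eta N\le73\sqrt{\Lambda N}.$$

Subgradients of $\mathrm{dist}_p(\cdot,\mathcal W)$ have $\ell_q$ norm at most one, so this bound applies to $\tilde F$. Lipschitz continuity gives $F(\hat w)\le2\tilde F(\bar w)$, while $F(u)=2\tilde F(u)$ for $u\in\mathcal W$. The risk bound follows.

By Lemma 1, a message has at most $\lceil2(N/\Lambda)^{q/2-1}\rceil$ entries. Each consists of an index, a sign and the exponent of a power of two in $[1,1/\eta]$, so it takes $O(\Lambda)$ bits. The bound on $mh$ follows from the definition of $h$. ∎

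### B.2 Proof of Theorem 2

In each part we draw the instance at random. The excess loss of a point of $B_1$ is nonnegative, and a lower bound on the average risk holds for at least one instance.

**Part 1.** Let $g(w,\zeta)=\zeta e_1$, where $\zeta\in\{\pm1\}$ has mean $\pm\rho$ and $\rho=1/(4\sqrt N)$. Then $F(w)=\pm\rho w_1$, and the excess risk is $\rho(1\pm\mathbb E\hat w_1)$. The two laws of the $N$ examples have KL divergence at most $3N\rho^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average of the two risks is therefore at least $\rho/2$.

Parts 2 and 3 use the following standard simulation argument.

**Lemma 8.** *Let the instance be determined by independent variables $x_1,\dots,x_T$. For each $t\in[T]$, let $\mathcal O_t$ be an oracle depending only on $x_1,\dots,x_t$. Suppose that an event "$w$ is $t$-good" has two properties:*

- *On this event, the true oracle and $\mathcal O_t$ agree at $w$.*
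- *For all fixed $w,x_1,\dots,x_{t-1}$, it fails with probability at most $\beta$.*

*Then the algorithm's output is $T$-good with probability at least $1-(N+1)\beta$.*

*Proof.* Fix the algorithm's coins and run it with $\mathcal O_t$ in round $t$. The queries of round $t$ depend only on $x_1,\dots,x_{t-1}$. Regard the output as a query of round $T$. By a union bound, with the stated probability all $N+1$ queries are good for their rounds. On this event, induction on $t$ shows that the run coincides with the true run. ∎

**Part 2.** Let $x_1,\dots,x_T$ be uniform in $[d]$, and let $\gamma=1/(3T^2)$. Define
$$F(w)=\tfrac12\max\big\{-w_{x_1}-\gamma,\ \dots,\ -w_{x_T}-T\gamma,\ \ 2\|w\|_2-3\big\}.$$
The oracle returns $F(w)$ and half the gradient of the first maximal term. The last term is not maximal at $w=0$, so this is well defined. The returned vector has $\ell_2$ norm, and hence $\ell_q$ norm, at most one. The oracle $\mathcal O_t$ does the same after deleting the linear terms with index above $t$.

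Call $w$ $t$-good if $\|w\|_2>3$, or if $|w_{x_i}|<\gamma/2$ for all $i\ge t$. In the first case, the last term strictly exceeds all linear terms. In the second case, term $t$ strictly exceeds all later linear terms. Either way, the two oracles agree.

A vector with $\|w\|_2\le3$ has at most $36/\gamma^2=324T^4$ entries of magnitude at least $\gamma/2$. We may thus take $\beta=324T^5/d$, and the output is $T$-good with probability at least $1/2$. Since $\|\hat w\|_2\le1$, it then satisfies
$$F(\hat w)\ge-\tfrac12(T+\tfrac12)\gamma\ge-\frac1{4T}.$$
The point $w^*=\frac1T\sum_ie_{x_i}\in B_1$ has $F(w^*)\le-1/(2T)$. The average excess risk is therefore at least $1/(8T)$.

**Part 3.** The function depends only on the first $k$ coordinates. Let $x_1,\dots,x_T$ be uniform in $\{\pm1\}^k$, and set
$$\kappa=\frac1{16T},\qquad\rho=\frac1{4\sqrt T},\qquad\gamma=2\rho\kappa,\qquad\beta_0=e^{-\kappa^2k/2}\le\frac1{16(N+1)T^2}.$$
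For $I\subseteq[T]$, define
$$Y_I=\{y\in[-1,1]^k:\ \langle y,x_l\rangle\ge-\kappa k\ \text{ for all }l\in I\},\qquad H_I(w)=\max_{y\in Y_I}\langle y,w\rangle.$$
Each $H_I$ is convex, nonnegative and $1$-Lipschitz in $\ell_1$. Let
$$f(w)=\max_{i\in[T]}\Big\{H_{[T]\setminus\{i\}}\Big(w+\frac\rho kx_i\Big)-i\gamma\Big\},\qquad F=k^{-1/q}f.$$
The oracle selects the first maximal index $i$, and then the maximizer $y$ of least Euclidean norm in that term. It returns $F(w)$ and the subgradient $k^{-1/q}y$, whose $\ell_q$ norm is at most one.

*The surrogate oracle.* Fix $t$, $w$ and $x_1,\dots,x_{t-1}$. For $i\in[T]$, let
$$R_i=H_{[t-1]\setminus\{i\}}\Big(w+\frac\rho kx_i\Big),$$
and let $y_i$ be the corresponding maximizer of least norm. The pair $(R_i,y_i)$ depends only on $x_1,\dots,x_{t-1}$ and $x_i$. The oracle $\mathcal O_t$ selects the first $i\le t$ maximizing $R_i-i\gamma$. It returns this value and $y_i$, both scaled by $k^{-1/q}$.

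The variables $R_t,\dots,R_T$ have a common mean $\bar R$. Call $w$ $t$-good if both of the following hold:

- (a) $\langle y_i,x_l\rangle\ge-\kappa k$ for all $i\in[T]$ and all $l\ge t$ with $l\ne i$.
- (b) $|R_i-\bar R|<\rho\kappa$ for all $i\ge t$.

Under (a), $y_i$ belongs to the smaller set $Y_{[T]\setminus\{i\}}$. Hence $R_i$ and $y_i$ are also the value and the least-norm maximizer over that set. Under (b), $R_i-i\gamma<R_t-t\gamma$ for every $i>t$. So the true oracle and $\mathcal O_t$ agree at a $t$-good point.

In (a), $x_l$ is independent of $y_i$. By Hoeffding's inequality, each condition fails with probability at most $\beta_0$. In (b), changing one entry of $x_i$ changes $R_i$ by at most $2\rho/k$. By McDiarmid's inequality, each condition fails with probability at most $2\beta_0$. We may thus take $\beta=3T^2\beta_0$, and the output is $T$-good with probability at least $13/16$.

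*The value at a good point.* Write $H=H_{[t-1]}$, and let $x$ be uniform in $\{\pm1\}^k$. With probability at least $1-2T\beta_0\ge7/8$, both $x$ and $-x$ lie in $Y_{[t-1]}$. In that case,
$$H\Big(w+\frac\rho kx\Big)+H\Big(w-\frac\rho kx\Big)\ge\Big\langle x,w+\frac\rho kx\Big\rangle+\Big\langle-x,w-\frac\rho kx\Big\rangle=2\rho.$$
Since $H\ge0$ and $x$ is symmetric, $\bar R\ge7\rho/8$. A $T$-good output therefore satisfies
$$f(\hat w)\ge R_T-T\gamma\ge\frac{7\rho}8-3T\rho\kappa=\frac{11\rho}{16}.$$

*The optimum.* Let $w^*=-\frac\rho k\sum_lx_l$. For $y\in Y_{[T]\setminus\{i\}}$,
$$\Big\langle y,w^*+\frac\rho kx_i\Big\rangle=-\frac\rho k\sum_{l\ne i}\langle y,x_l\rangle\le\rho\kappa T.$$
Thus $f(w^*)\le\rho/16$. Also $\mathbb E\|w^*\|_1\le\rho\sqrt T=1/4$, so $w^*\in B_1$ with probability at least $3/4$.

With probability at least $1/2$, the output is $T$-good and $w^*\in B_1$. The excess loss is then at least $k^{-1/q}\rho/2$. The average excess risk is at least $k^{-1/q}\rho/4$, as claimed.

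**Part 4.** Let $k=8B+8$. Draw $u$ uniformly from $\{\pm1/k\}^k$, pad it with zeros, and let $F(w)=\|w-u\|_p$. For fixed shared coins, there are at most $2^B$ possible outputs. By Hoeffding's inequality, a fixed output agrees in sign with $u$ on at least $3k/4$ coordinates with probability at most $e^{-k/8}$.

Since $2^Be^{-k/8}\le1/2$, with probability at least $1/2$ the output differs from $u$ by at least $1/k$ on at least $k/4$ coordinates. In that case $F(\hat w)\ge(k/4)^{1/p}/k\ge k^{-1/q}/4$, while $F(u)=0$. ∎

### B.3 Proof of the Corollaries

**Corollary 1.** Let $\alpha=\min\{1,4/q\}$. If $n<36\Lambda^{3/2}$, the trivial risk bound $2$ suffices. Otherwise, use only
$$m'=\min\Big\{m,\ \big\lfloor(n/(36\Lambda^{3/2}))^{\alpha}\big\rfloor\Big\}$$
machines. Condition (1) then holds, and Theorem 1 gives risk $\tilde O((mn)^{-1/2}+n^{-(1+\alpha)/2})$.

The assumption on $d$ covers Parts 1–3 of Theorem 2, which give the matching lower bound. The first term dominates exactly when $m\le n^\alpha$, that is, when $m\le N^{\alpha/(1+\alpha)}$.

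**Corollary 2.** The $N$ messages use $O(\Lambda^2(N/\Lambda)^{q/2})=O_q(\Lambda^2\epsilon^{-q})$ bits. If an algorithm has $8B+8<(8\epsilon)^{-q}$, then Part 4 of Theorem 2 applies and its risk exceeds $\epsilon$.

**Corollary 3.** Take $m=\lceil1/(\epsilon d^{1/4})\rceil$. Let $n$ be the least integer satisfying both (1) and $150\sqrt{\Lambda/N}\le\epsilon$. Then $n=\tilde O(d^{1/4}/\epsilon)$ and $N=\tilde O(\epsilon^{-2})$.

Conversely, suppose that $n+1<(16\epsilon)^{-2}$. The assumption on $d$ makes Part 3 of Theorem 2 applicable with $q=\infty$, so the risk exceeds $\epsilon$. ∎
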